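\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\Res}{Res}

\title[A short proof of a mean-square stability criterion]{A short proof of the mean-square stability criterion for linear stochastic equations with delayed diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider multidimensional linear It\^o equations with constant coefficients, instantaneous drift and one discrete delay in the diffusion. Under an accessibility condition, Appleby and Tai characterised their mean-square asymptotic stability by the spectrum of the drift and the zeros of a characteristic determinant. We give a short elementary proof of this criterion which needs no accessibility condition. The second-moment matrix itself solves a retarded equation, forced by the initial history during the first delay interval only. After taking Laplace transforms, necessity follows by concentrating the history at time zero, and sufficiency follows from Landau's Taylor-series argument for nonnegative functions. The proof also shows that the decay is exponential and that only real characteristic roots need be tested. From the same transform identity we recover the dominant asymptotic expansion of Appleby and Tai, under their hypothesis that some characteristic root lies to the right of twice the spectral bound of the drift.
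\end{abstract}
\maketitle

\section{Introduction}
The second moments of a linear It\^o equation without delay solve a linear ordinary differential equation, so that mean-square stability is an eigenvalue problem; see Khasminskii \cite{Khasminskii}. A delay brings in correlations between the values of the solution at different times, and the moment equation is in general no longer closed. Much of the theory therefore consists of sufficient conditions, for which we refer to Mao \cite{MaoBook}.

Exact results have mainly come from convolution equations. Appleby, Mao and Riedle \cite{AMR} treat scalar equations with finite memory by applying the renewal theorem to the mean square of the diffusion coefficient. Lei and Mackey \cite{LeiMackey} and Wang, Li and Lei \cite{WangLiLei} use Laplace transforms to construct characteristic functions for the boundedness of second moments.

Our subject is the theorem of Appleby and Tai \cite[Theorem~4.3]{AT} on systems in which only the diffusion is delayed. It asserts that all solutions tend to zero in mean square exactly when the drift matrix is Hurwitz and a determinant $c_s$ has no zero in the closed right half-plane. It assumes an accessibility condition, which holds when the delayed diffusion matrix is nonsingular but can fail otherwise. Their proof starts from a pair of Volterra equations. Sufficiency rests on the matrix Paley--Wiener theorem. For necessity they derive an asymptotic expansion of the second moments from the spectral theory of retarded equations and two convolution estimates. They then use accessibility and a non-cancellation theorem to obtain a nonzero leading term, and Ces\`aro averaging to show that this term does not decay.

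Another line of work expresses stability through the spectral radius of a positive map on symmetric matrices. Filo and Bamieh \cite{FiloBamieh} prove such a criterion for feedback systems with multiplicative noise. Briat \cite{Briat} obtains one for exponential mean-square stability by means of semigroups on trace-class operators, and applies it to retarded and neutral equations considerably more general than ours. Exact tests for exponential stability which do not involve accessibility are thus already available. To deduce the theorem of \cite{AT} from such a test, one must also pass from the convergence of individual solutions to exponential stability, and from the spectral radius to the zeros of $c_s$.

The contribution of the present paper is a direct proof, given in full in Sections~\ref{sec:reduction} and~\ref{sec:stability}. It uses no Volterra resolvent, Paley--Wiener theorem, spectral expansion, operator semigroup or Perron--Frobenius theorem, and no Laplace transform is inverted. It dispenses with accessibility, and it gives an exponential bound and a test involving real roots only.

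As in \cite{AT}, the equation is
\begin{equation}\label{eq:model}
dX(t)=AX(t)\,dt+\bigl(\Sigma_1X(t)+\Sigma_2X(t-\tau)\bigr)\,dB(t),\qquad t>0.
\end{equation}
Here $A,\Sigma_1,\Sigma_2$ are arbitrary real $d\times d$ matrices, $\tau>0$, and $B$ is a scalar Brownian motion with filtration $(\cF_t)$. On $[-\tau,0]$ the solution equals a given continuous function $\psi$, which is deterministic except in Corollary~\ref{cor:random}.

The argument has three steps. We first show that $x(t)=\E[X(t)X(t)^\top]$ solves a forced retarded equation, whose Laplace transform has the form
\[
\Delta(z)\widehat x(z)=F_\psi(z).
\]
Next, if $x(t)\to0$ and $\Re z\geq0$, then $F_\psi(z)$ lies in the range of $\Delta(z)$. As $\psi$ varies, the matrices $F_\psi(z)$ span the whole space, so $\Delta(z)$ is invertible. Finally, since $\tr x$ is nonnegative, its transform converges until it meets a real singularity. Invertibility of $\Delta$ on $[0,\infty)$ therefore forces exponential decay.

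The ingredients have the following origins. The unforced retarded equation and the factorisation in Lemma~\ref{lem:factor} are from \cite[Theorem~3.2]{AT}, where they serve to analyse the Volterra resolvent. The conditioning which closes the moment equation is noted for the scalar case in the introduction of \cite{Briat}, which then takes the state-space route instead. Lemma~\ref{lem:Landau} is the classical theorem of Pringsheim and Landau \cite[Chapter~II, Theorem~5b]{Widder}, and its use to locate a growth rate on the real axis is familiar from positive semigroups \cite{ABHN}. The histories in Lemma~\ref{lem:span} approximate the discontinuous initial function which defines the fundamental solution of a delay equation \cite{Diekmann}. We include proofs of all these facts.

\section{Preliminaries and reduction to a retarded equation}\label{sec:reduction}
Write $\cC=C([-\tau,0];\R^d)$, with supremum norm $\|\cdot\|_{\cC}$. For each $\psi\in\cC$, equation \eqref{eq:model} has a unique continuous adapted solution, and $\E\sup_{0\leq t\leq T}\|X(t)\|^2<\infty$ for every $T>0$; see \cite[Chapter~5]{MaoBook}. The Laplace transform is denoted by $\widehat g(z)=\int_0^\infty e^{-zt}g(t)\,dt$. The letter $M$ stands for constants which may change from line to line but do not depend on $t$ or $\psi$.

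Let $S_d$ be the space of complex symmetric $d\times d$ matrices with the Frobenius norm, and let $I$ be the identity operator on it. The matrices $\xi\xi^\top$ with $\xi\in\R^d$ span $S_d$ over $\C$. Define linear operators on $S_d$ by
\begin{align*}
A_2W&=AW+WA^\top,\qquad DW=A_2W+\Sigma_1W\Sigma_1^\top,\\
\Theta W&=\Sigma_1e^{A\tau}W\Sigma_2^\top+\Sigma_2We^{A^\top\tau}\Sigma_1^\top+\Sigma_2W\Sigma_2^\top,\\
\Delta(z)&=zI-D-e^{-z\tau}\Theta.
\end{align*}
Note that $e^{A_2t}W=e^{At}We^{A^\top t}$. Under the identification of $u\otimes v$ with $uv^\top$, the operators $A_2,D,\Theta$ are those denoted by $A_{2,s},D_s,\Theta_s$ in \cite{AT}.

Put $x(t)=\E[X(t)X(t)^\top]$ for $t\geq0$, and adopt the convention that $x(t)=0$ for $t<0$. Then
\begin{equation}\label{eq:trace}
\|x(t)\|\leq\tr x(t)=\E\|X(t)\|^2\leq\sqrt d\,\|x(t)\|,\qquad t\geq0.
\end{equation}
The history will enter through a forcing term. With $p(t)=\Sigma_1e^{At}\psi(0)$ and $q(t)=\Sigma_2\psi(t-\tau)$, let
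\[
f_\psi=pq^\top+qp^\top+qq^\top\quad\text{on }[0,\tau),\qquad f_\psi=0\quad\text{on }[\tau,\infty),
\]
and set
\[
F_\psi(z)=\psi(0)\psi(0)^\top+\int_0^\tau e^{-zt}f_\psi(t)\,dt.
\]
Clearly $\|f_\psi(t)\|\leq M\|\psi\|_{\cC}^2$, and $F_\psi$ is entire.

\begin{lemma}[The moment equation]\label{lem:moment}
The function $x$ is exponentially bounded and satisfies
\begin{equation}\label{eq:moment}
x'(t)=Dx(t)+\Theta x(t-\tau)+f_\psi(t),\qquad t>0.
\end{equation}
For every $z\in\C$ at which $\widehat x(z)$ converges absolutely,
\begin{equation}\label{eq:transform}
\Delta(z)\widehat x(z)=F_\psi(z).
\end{equation}
\end{lemma}
\begin{proof}
Let $Y(t)=\Sigma_1X(t)+\Sigma_2X(t-\tau)$. By the product rule,
\begin{equation}\label{eq:martingale}
e^{-At}X(t)=\psi(0)+\int_0^te^{-As}Y(s)\,dB(s),\qquad t\geq0,
\end{equation}
which is a square-integrable martingale. It\^o's isometry gives
\[
e^{-A_2t}x(t)=x(0)+\int_0^te^{-A_2s}\,\E[Y(s)Y(s)^\top]\,ds,
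\]
so that $x'=A_2x+\E[YY^\top]$. The martingale property gives
\[
\E[X(t)X(t-\tau)^\top]=
\begin{cases}
e^{At}\psi(0)\psi(t-\tau)^\top,&0\leq t<\tau,\\
e^{A\tau}x(t-\tau),&t\geq\tau,
\end{cases}
\]
where in the second case we have conditioned on $\cF_{t-\tau}$. Expanding $\E[YY^\top]$ now yields \eqref{eq:moment}.

It follows that $\|x(t)\|\leq M\|\psi\|_{\cC}^2+M\int_0^t\|x(s)\|\,ds$, and Gronwall's inequality gives the exponential bound. If $e^{-zt}x(t)$ is integrable on $(0,\infty)$, then so is its derivative, by \eqref{eq:moment}. Hence $e^{-zt}x(t)\to0$, and integrating the derivative over $(0,\infty)$ gives \eqref{eq:transform}.
\end{proof}

The next observation takes the place of the accessibility condition.

\begin{lemma}\label{lem:span}
For each $z\in\C$, the matrices $F_\psi(z)$, $\psi\in\cC$, span $S_d$.
\end{lemma}
\begin{proof}
Given $\xi\in\R^d$, take $\psi_n(\theta)=e^{n\theta}\xi$. Then $f_{\psi_n}\to0$ pointwise and boundedly on $[0,\tau)$, so $F_{\psi_n}(z)\to\xi\xi^\top$. Subspaces of $S_d$ are closed, so the span contains every $\xi\xi^\top$.
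\end{proof}

\begin{lemma}[Pringsheim--Landau]\label{lem:Landau}
Let $g:[0,\infty)\to[0,\infty)$ be continuous and exponentially bounded. Suppose that $\widehat g$ agrees in some right half-plane with a function $h$ which is meromorphic on $\C$ and has no pole in the real interval $[a,\infty)$. Then $\int_0^\infty e^{-at}g(t)\,dt=h(a)$.
\end{lemma}
\begin{proof}
Let $\omega=\inf\{\lambda\in\R:\widehat g(\lambda)<\infty\}$. In $\Re z>\omega$ the transform can be differentiated under the integral sign, and it equals $h$ by the identity theorem. So it suffices to show that $\omega<a$. If not, $h$ is holomorphic in some disc $|z-\omega|<4\delta$, and its Taylor series at $\omega+\delta$ converges at $\omega-\delta$. By monotone convergence,
\[
h(\omega-\delta)=\sum_{n=0}^\infty\frac{(2\delta)^n}{n!}\int_0^\infty t^ne^{-(\omega+\delta)t}g(t)\,dt
=\int_0^\infty e^{-(\omega-\delta)t}g(t)\,dt.
\]
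The last integral is therefore finite, contrary to the definition of $\omega$.
\end{proof}

\section{Characteristic equation and stability}\label{sec:stability}
We recall the determinant used in \cite{AT}. Let $\alpha_A$ be twice the largest real part of an eigenvalue of $A$, so that $A$ is Hurwitz precisely when $\alpha_A<0$. For $t\geq0$ and $W\in S_d$, put
\[
G(t)=\Sigma_1e^{At}+\mathbf 1_{\{t\geq\tau\}}\Sigma_2e^{A(t-\tau)},\qquad \Gamma(t)W=G(t)WG(t)^\top,
\]
and define
\[
c_s(z)=\det\bigl(I-\widehat\Gamma(z)\bigr),\qquad\Re z>\alpha_A.
\]
All determinants are those of operators on $S_d$.

\begin{lemma}\label{lem:factor}
For $\Re z>\alpha_A$,
\begin{equation}\label{eq:factor}
I-\widehat\Gamma(z)=\Delta(z)(zI-A_2)^{-1}.
\end{equation}
Thus $c_s$ and $\det\Delta$ have the same zeros in this half-plane.
\end{lemma}
\begin{proof}
Multiplying out $G(t)WG(t)^\top$ gives
\[
\Gamma(t)=(D-A_2)e^{A_2t}+\mathbf 1_{\{t\geq\tau\}}\Theta e^{A_2(t-\tau)}.
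\]
Hence $\widehat\Gamma(z)=(D-A_2+e^{-z\tau}\Theta)(zI-A_2)^{-1}$, which is \eqref{eq:factor}.
\end{proof}

In the following theorem, the equivalence of (a) and (b) is the criterion of \cite[Theorem~4.3]{AT} with the accessibility hypothesis removed. Statement (d) is an exponential form of the uniform bound in that theorem.

\begin{theorem}[Mean-square asymptotic stability]\label{thm:stability}
For equation \eqref{eq:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\E\|X(t)\|^2\to0$ as $t\to\infty$ for every $\psi\in\cC$.
\item[(b)] $A$ is Hurwitz, and $c_s(z)\ne0$ whenever $\Re z\geq0$.
\item[(c)] $\det\Delta(\lambda)\ne0$ for every real $\lambda\geq0$.
\item[(d)] There are $M,\gamma>0$ such that $\E\|X(t)\|^2\leq Me^{-\gamma t}\|\psi\|_{\cC}^2$ for all $t\geq0$ and $\psi\in\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:factor} shows that (b) implies (c), and plainly (d) implies (a).

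\emph{(a) implies (b).} By \eqref{eq:martingale}, $e^{At}\psi(0)=\E X(t)\to0$ for every $\psi$, so $A$ is Hurwitz. Fix $z$ with $\Re z\geq0$, and let $\psi\in\cC$. Since $x$ is bounded and tends to zero, dominated convergence gives
\[
\varepsilon\|\widehat x(z+\varepsilon)\|\leq\int_0^\infty e^{-s}\|x(s/\varepsilon)\|\,ds\longrightarrow0\qquad(\varepsilon\downarrow0).
\]
As $\Delta(z)-\Delta(z+\varepsilon)=O(\varepsilon)$, it follows from \eqref{eq:transform} that
\[
\Delta(z)\widehat x(z+\varepsilon)=F_\psi(z+\varepsilon)+\bigl(\Delta(z)-\Delta(z+\varepsilon)\bigr)\widehat x(z+\varepsilon)\longrightarrow F_\psi(z).
\]
The range of $\Delta(z)$ is closed, so it contains $F_\psi(z)$ for every $\psi$. By Lemma~\ref{lem:span}, $\Delta(z)$ is surjective, and hence invertible. Lemma~\ref{lem:factor} gives $c_s(z)\ne0$.

\emph{(c) implies (d).} By continuity there is $\gamma>0$ such that $\det\Delta$ has no zero in $[-\gamma,\infty)$. By \eqref{eq:transform}, the transform of the nonnegative function $\tr x$ agrees, for large $\Re z$, with the meromorphic function $\tr\bigl(\Delta(z)^{-1}F_\psi(z)\bigr)$, which has no pole in $[-\gamma,\infty)$. Put $u(t)=e^{\gamma t}x(t)$. Then \eqref{eq:trace} and Lemma~\ref{lem:Landau} give
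\[
\int_0^\infty\|u(t)\|\,dt\leq\int_0^\infty e^{\gamma t}\tr x(t)\,dt
=\tr\bigl(\Delta(-\gamma)^{-1}F_\psi(-\gamma)\bigr)\leq M\|\psi\|_{\cC}^2.
\]
By \eqref{eq:moment},
\[
u'(t)=(\gamma I+D)u(t)+e^{\gamma\tau}\Theta u(t-\tau)+e^{\gamma t}f_\psi(t),
\]
and each term on the right has $L^1(0,\infty)$ norm at most $M\|\psi\|_{\cC}^2$. Therefore
\[
\|u(t)\|\leq\|u(0)\|+\int_0^\infty\|u'(s)\|\,ds\leq M\|\psi\|_{\cC}^2,\qquad t\geq0.
\]
In view of \eqref{eq:trace}, this is (d).
\end{proof}

\begin{corollary}[Random initial histories]\label{cor:random}
Assume that the equivalent conditions of Theorem~\ref{thm:stability} hold. If $\psi$ is a random element of $\cC$, independent of $B$, and $\E\|\psi\|_{\cC}^2<\infty$, then $\E\|X(t)\|^2\leq Me^{-\gamma t}\,\E\|\psi\|_{\cC}^2$ for all $t\geq0$.
\end{corollary}
\begin{proof}
By independence, (d) applies conditionally on $\psi$. Now take expectations.
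\end{proof}

\section{Dominant asymptotics and generic non-cancellation}\label{sec:asymptotics}
The stability criterion is now proved, and nothing in this section is needed for it. We show that the asymptotic results \cite[Theorems~3.4 and~4.2]{AT} also follow quickly from \eqref{eq:transform}. In any right half-plane $\Delta(z)=zI+O(1)$, so the entire function $\det\Delta$ has only finitely many zeros there. The next lemma is the usual contour shift for retarded equations; compare \cite[Chapter~I, Theorem~5.4]{Diekmann}.

\begin{lemma}\label{lem:residue}
If $\det\Delta$ has no zero on the line $\Re z=\beta$, then for each $\psi\in\cC$,
\[
x(t)=\sum_\zeta\Res_{z=\zeta}\,e^{zt}\Delta(z)^{-1}F_\psi(z)+O(e^{\beta t})\qquad(t\to\infty),
\]
where $\zeta$ runs over the zeros of $\det\Delta$ with $\Re\zeta>\beta$.
\end{lemma}
\begin{proof}
Let $H$ solve $H'(t)=DH(t)+\Theta H(t-\tau)$ for almost every $t>0$, with $H(0)=I$ and $H=0$ on $(-\infty,0)$. As in Lemma~\ref{lem:moment}, $H$ is exponentially bounded and $\widehat H=\Delta^{-1}$ for large $\Re z$. The transform of $H(t)-e^{(\beta-1)t}I$ is therefore $\Delta(z)^{-1}-(z-\beta+1)^{-1}I$, which is $O(|z|^{-2})$ as $|z|\to\infty$ in $\Re z\geq\beta$. The inversion integral thus converges absolutely and can be moved to the line $\Re z=\beta$, giving
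\[
H(t)=\sum_\zeta\Res_{z=\zeta}\,e^{zt}\Delta(z)^{-1}+O(e^{\beta t}).
\]
By \eqref{eq:transform} and uniqueness of Laplace transforms,
\[
x(t)=H(t)x(0)+\int_0^\tau H(t-s)f_\psi(s)\,ds.
\]
Insert the expansion of $H$. Each residue is an integral over a small circle, and so commutes with the integration in $s$.
\end{proof}

Let $\alpha_d$ be the supremum of the real parts of the zeros of $c_s$ in $\Re z>\alpha_A$, and suppose that $\alpha_d>\alpha_A$. List the zeros on the line $\Re z=\alpha_d$ as $z_1,\ldots,z_K$. Let $m_k$ be the order of the pole of $(I-\widehat\Gamma)^{-1}$ at $z_k$, let $m_*=\max_km_k$, and put
\[
C_k=\frac1{(m_k-1)!}\lim_{z\to z_k}(z-z_k)^{m_k}\bigl(I-\widehat\Gamma(z)\bigr)^{-1}\ne0.
\]
Following \cite{AT}, we describe the dependence on the history by $v_0=y_0y_0^\top$, where $y_0(t)=\E[\Sigma_1X(t)+\Sigma_2X(t-\tau)]$.

\begin{theorem}[Dominant asymptotics and non-cancellation]\label{thm:asymptotic}
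Suppose $\alpha_d>\alpha_A$. For every $\psi\in\cC$, as $t\to\infty$,
\begin{equation}\label{eq:dominant}
x(t)=t^{m_*-1}\sum_{k:\,m_k=m_*}e^{z_kt}(z_kI-A_2)^{-1}C_k\widehat v_0(z_k)+o(t^{m_*-1}e^{\alpha_dt}).
\end{equation}
The histories for which $C_k\widehat v_0(z_k)\ne0$ for all $k$ form an open dense subset of $\cC$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:residue} with $\beta<\alpha_d$ so close to $\alpha_d$ that $z_1,\ldots,z_K$ are the only zeros of $\det\Delta$ in $\Re z\geq\beta$. By \eqref{eq:factor}, $\Delta(z)^{-1}=(zI-A_2)^{-1}(I-\widehat\Gamma(z))^{-1}$. The residue at $z_k$ is therefore $e^{z_kt}$ times a polynomial of degree at most $m_k-1$, in which $t^{m_k-1}$ has coefficient $(z_kI-A_2)^{-1}C_kF_\psi(z_k)$.

Now $y_0=p+q$ on $[0,\tau)$, and $y_0(t)=G(t)\psi(0)$ for $t\geq\tau$. Hence $v_0(t)=\Gamma(t)x(0)+f_\psi(t)$, and so
\[
\widehat v_0(z)=F_\psi(z)-\bigl(I-\widehat\Gamma(z)\bigr)x(0),\qquad\Re z>\alpha_A.
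\]
The definition of $C_k$ gives $C_k(I-\widehat\Gamma(z_k))=0$. Thus $C_k\widehat v_0(z_k)=C_kF_\psi(z_k)$, and \eqref{eq:dominant} follows.

The map $Q_k(\psi)=C_kF_\psi(z_k)$ is continuous and quadratic. Since $C_k\ne0$, Lemma~\ref{lem:span} provides $\phi\in\cC$ with $Q_k(\phi)\ne0$. We finish as in \cite[Theorem~4.2]{AT}. For any $\psi$, the polynomial $s\mapsto Q_k(\psi+s\phi)$ has $Q_k(\phi)$ as its coefficient of $s^2$, so it vanishes for at most two real $s$. The open set $\{Q_k\ne0\}$ is therefore dense, and so is the intersection of these $K$ sets.
\end{proof}

\section{Examples and concluding remarks}
In both examples below $\Sigma_2$ is singular, so that accessibility is not guaranteed by \cite{AT}.

\begin{example}[Cross-coupled noise]
Let $b,c\in\R$, and consider
\begin{align*}
dX_1(t)&=-X_1(t)\,dt+bX_2(t-\tau)\,dB(t),\\
dX_2(t)&=-X_2(t)\,dt+cX_1(t)\,dB(t).
\end{align*}
In the coordinates $(W_{11},W_{22},W_{12})$ on $S_2$,
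\[
\Delta(\lambda)=\begin{pmatrix}
\lambda+2&-b^2e^{-\lambda\tau}&0\\
-c^2&\lambda+2&0\\
0&0&\lambda+2-bc\,e^{-(\lambda+1)\tau}
\end{pmatrix},
\]
and hence
\[
\det\Delta(\lambda)=\bigl((\lambda+2)^2-b^2c^2e^{-\lambda\tau}\bigr)\bigl(\lambda+2-bc\,e^{-(\lambda+1)\tau}\bigr).
\]
If $|bc|<2$, both factors are positive on $[0,\infty)$. If $|bc|\geq2$, the first has a zero there. By Theorem~\ref{thm:stability}, the system is mean-square asymptotically stable exactly when $|bc|<2$, whatever the delay.
\end{example}

\begin{example}[A system without accessibility]
Let $\tau=1$, $A=\operatorname{diag}(-1,-1)$, $\Sigma_1=\operatorname{diag}(0,\sqrt2)$ and $\Sigma_2=\operatorname{diag}(1,0)$. This is \cite[Example~5.2]{AT}, where accessibility fails and the lack of asymptotic stability is checked separately. Since $\Delta(0)$ annihilates $\operatorname{diag}(0,1)$, Theorem~\ref{thm:stability} gives that conclusion at once.
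\end{example}

\begin{remark}[Scope and multidimensional noise]
Suppose that the noise term is $\sum_{j=1}^m(\Sigma_{1,j}X(t)+\Sigma_{2,j}X(t-\tau))\,dB_j(t)$, with independent Brownian motions $B_j$. It\^o's isometry then produces one term for each $j$. If $D-A_2$, $\Theta$, $f_\psi$, $\Gamma$ and $v_0$ are replaced by the corresponding sums over $j$, all the proofs above apply unchanged. In particular Lemma~\ref{lem:span} still holds, so the reformulation of accessibility discussed in \cite[Remark~5.3]{AT} is not required. On the other hand, the martingale \eqref{eq:martingale} closes the moment equation only because the drift is instantaneous, and we make no claim about equations with delayed drift.
\end{remark}

\end{document}
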